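# Singular-Score TamedMALA: The Full Scaling Phase Diagram

Claude

*Autonomous unpublished manuscript*

## Abstract

Score taming protects the Metropolis-adjusted Langevin algorithm (MALA) where the score is very large, yet its scaling theory has been confined to smooth, positive targets. We extend that theory to products of blocks with a power-law zero, pole or boundary along a smooth manifold. If $\kappa$ is the power plus the codimension, a tamer with coupling $\gamma$ and shape $p$ requires proposal variance $d^{-1/\nu}$, where

$$\nu=\min\Big\{3,\ 2\gamma+1,\ \frac\kappa2,\ 1+\frac\gamma p(\kappa-2)_+\Big\},$$

with logarithmic corrections on explicit critical sets. We identify the limiting Hastings law for all parameter values; the known smooth theorem is the case $\kappa=\infty$. When a boundary layer dominates, this law is non-Gaussian, even for untamed MALA. A Langevin diffusion limit nevertheless holds for every $\kappa>2$. We also prove that no choice of drift improves on the variance $d^{-2/\kappa}$. Finally, $p=2\gamma\ge2$ characterizes the tamers that always keep the scaling of MALA and do not stick near zeros of the density.

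## 1 Introduction

On a product of $d$ smooth blocks, MALA can use a proposal variance $\delta$ of order $d^{-1/3}$, and it is best tuned to accept about 57.4% of its proposals (Roberts & Rosenthal, 1998). Its weakness is that a very large score throws the proposal too far. Anonymous (2027) addresses this by replacing the score $g$ of each block with

$$\mathcal T_{\delta,c,p,\gamma}(g)=\frac{g}{(1+\delta^\gamma\|g\|^p/c^p)^{1/p}},\qquad \gamma>0,\ p\ge1,\ c>0. \tag{1}$$

The main theorem of that paper gives a Gaussian limit for the log Hastings ratio at variance $d^{-1/\min\{3,2\gamma+1\}}$. The choice $(\gamma,p)=(1,2)$ is called TamedMALA.

That theorem requires a $C^4$ potential on the whole space, and on such targets the same paper finds that taming brings no asymptotic gain. Targets with a singular score, which are a main reason to tame, are treated only by simulation. The absence of a boundary-layer theorem for them is listed there as a limitation. They include Gamma laws and squared wave functions with nodes. We therefore ask: *how do MALA and its tamed versions scale when the score blows up?*

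We answer this for densities that behave like the $a$-th power of the distance to a manifold of codimension $k$. With $\kappa=a+k$, the variance must scale as $d^{-1/\nu}$, up to a logarithm in critical cases, where

$$\boxed{\nu=\min\Big\{3,\ 2\gamma+1,\ \frac\kappa2,\ 1+\frac\gamma p(\kappa-2)_+\Big\}.} \tag{2}$$

The first two entries are the known ones. The third comes from blocks lying within one step of the singular set. The fourth comes from a wider layer in which the tamer saturates.

We prove four things. First, we obtain the limiting Hastings law in every phase and on every phase boundary (Theorem 4.2). Second, we derive a diffusion limit for $\kappa>2$, including the non-Gaussian phase (Theorem 4.3). Third, we show that the entry $\kappa/2$ binds every drift, although taming can improve the constant by an arbitrarily large factor (Theorem 4.4 and Proposition 4.5). Fourth, we characterize the tamers that lose neither scaling nor robustness (Proposition 4.6).

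## 2 Related Work and Positioning

**Bounded drifts.** Truncated and tamed Langevin drifts were studied by Roberts & Tweedie (1996) and Brosse et al. (2019). In quantum Monte Carlo, Umrigar et al. (1993) already limited the drift near a node to the scale of the noise. The family (1), the coefficient $\beta$ below and the transition at $\gamma=1$ are due to Anonymous (2027), the closest work to ours.

**Scaling for irregular targets.** The general theories of Vogrinc & Kendall (2021) and Dobson et al. (2026) exploit the Metropolis–Hastings symmetry, as we do. They impose Lindeberg or moment conditions, which force a Gaussian limit. Crucinio et al. (2025) obtain the variance $d^{-2/3}$ for Langevin proposals on the Laplace law, whose score is bounded. For random-walk proposals, Durmus et al. (2017) treat Gamma and Beta laws with shape parameters above 6. Neal et al. (2012) treat random walks with a jump of the density at the boundary. They find variance $d^{-2}$ and optimal acceptance $e^{-2}$, and they show that the acceptance probability must be averaged over time to reach a diffusion. To our knowledge, the phases with $\kappa\le6$ have not been determined before, even for untamed MALA.

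**Tools.** Hellinger transforms, infinitely divisible likelihood ratios and the tensorization of affinities over mixtures come from Le Cam (1986). Poisson-type likelihood limits at power singularities are classical in location estimation (Ibragimov & Has'minskii, 1981). Our averaging argument is in the spirit of the one-block estimate of Guo et al. (1988). Brown & Jones (2022) give a pointwise acceptance bound for arbitrary drifts, whereas Theorem 4.4 bounds the stationary mean.

## 3 Method

Let $\pi=e^{-V}$ be a density on $\mathbb R^m$, and write $v=\nabla V$ and $H=\nabla^2V$ where $\pi>0$. Put

$$\varepsilon=\sqrt\delta,\qquad \theta=\frac{2\gamma}p,\qquad \eta=\varepsilon^\theta,\qquad T_\eta(v)=\frac{v}{(1+\eta^p\|v\|^p/c^p)^{1/p}}.$$

Then $T_\eta$ is the tamer (1). We include MALA as $\gamma=\theta=\infty$, $\eta=0$; in that case (2) reads $\nu=\min\{3,\kappa/2\}$.

A block at $x$ proposes $y=x-\frac{\varepsilon^2}2T_x+\varepsilon z$, where $T_x=T_\eta(v(x))$ and $z$ is standard normal. Denote the proposal density by $q(x,y)$. The negative log Hastings ratio of the block is

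$$\Delta=V(y)-V(x)-\frac12\langle y-x,T_x+T_y\rangle+\frac{\varepsilon^2}8\big(\|T_y\|^2-\|T_x\|^2\big), \tag{3}$$

and $\Delta=+\infty$ if $\pi(y)=0$.

On the target $\Pi_d=\pi^{\otimes d}$, all blocks propose independently. The move is accepted with probability $1\wedge e^{-\Delta^{(d)}}$, where $\Delta^{(d)}$ is the sum of the $d$ block errors. We write $A_d(Q)$ for the acceptance probability from the state $Q$. All expectations are taken at stationarity.

## 4 Theory

The block size $m$ is fixed and $d\to\infty$.

**Assumption 4.1 (Block target with a power singularity).** *The density is $\pi(x)=w(\psi(x))e^{-U(x)}$, with $\psi:\mathbb R^m\to\mathbb R^k$ and $1\le k\le m$, and the following hold.*

1. *Either $w(u)=\|u\|^a\mathbf 1_{u\ne0}$ with $a>-k$ and $a\neq0$, or $k=1$ and $w(u)=u^a\mathbf 1_{u>0}$ with $a>-1$.*
2. *$U$ and $\psi$ are $C^4$, their derivatives up to order four grow at most polynomially, and $e^{-U}$ integrates every polynomial.*
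3. *With $J=D\psi$ and $\sigma_k$ its $k$-th singular value, $1/(\|\psi\|+\sigma_k)$ grows at most polynomially.*

*Either $\mathcal N=\{\psi=0\}$ is nonempty and $\kappa=a+k$, or $\psi\equiv1$ and $\kappa=\infty$.*

The case $\kappa=\infty$ is the regular class of Anonymous (2027). The set $\mathcal N$ may be curved or unbounded. As in the regular theory, put

$$\alpha_0=\frac14\langle z,Hv\rangle-\frac1{12}\nabla^3V[z,z,z],\qquad \beta=\frac{\|v\|^p}{pc^p}\langle z,v\rangle .$$

Near $\mathcal N$ the target is described by a *tangent potential* and a measure on $\mathcal N\times\mathbb R^k$:

$$W_{x,u}(\xi)=-\log w\big(u+J(x)\xi\big),\qquad \mu(dx,du)=\frac{e^{-U(x)}\,\mathcal H^{m-k}(dx)}{\det(JJ^\top)^{1/2}}\,w(u)\,du .$$

Here $\mathcal H^{m-k}$ is surface measure on $\mathcal N$. We derive three quantities from them.

- $K=\mu\{\|\nabla W_{x,u}(0)\|>1\}$ is the tail constant of the score.
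- For $\alpha=\alpha_0$ or $\alpha_0+\beta$, set $\langle\alpha^2\rangle=\int\mathbf 1_{1<\|u\|\le e}\,\mathbb E_z[\alpha^2]\,d\mu$, where $\alpha$ is computed from $W_{x,u}$ at $\xi=0$.
- $\Delta_*(x,u,z)$ is the error (3) for the potential $W_{x,u}$, started from $\xi=0$ with step $1$ and tamer $T_*$. Here $T_*=0$ if $\theta<1$, $T_*=T_1$ if $\theta=1$, and $T_*=\mathrm{id}$ if $\theta>1$.

### 4.1 Four competing errors determine the scaling

Table 1 lists the contributions to the squared one-block error, truncated at one. They come from the boundary layer (B), the Euler step (E) and the tamer (T). The T rows are absent for MALA.

**Table 1:** Rates and variance constants. Here $\varphi(t)=1-(1+t^p)^{-1/p}$.

| Row | Applies when | Rate | Constant |
|---|---|---|---|
| B | $\kappa<\infty$ | $\varepsilon^\kappa$ | $0$ |
| E1 | $\kappa=6$ | $\varepsilon^6\log(1/\varepsilon)$ | $\langle\alpha_0^2\rangle$ |
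| E2 | $\kappa>6$ | $\varepsilon^6$ | $\mathbb E\alpha_0^2$ |
| T1 | $\kappa=2,\ \theta<1$ | $\varepsilon^2\log(1/\varepsilon)$ | $2(1-\theta)K$ |
| T2 | $2<\kappa<2p+2,\ \theta<1$ | $\varepsilon^{2+\theta(\kappa-2)}$ | $\kappa Kc^{2-\kappa}\int_0^\infty\varphi(t)^2t^{1-\kappa}dt$ |
| T3 | $\kappa=2p+2,\ \theta\le1$ | $\varepsilon^{4\gamma+2}\log(1/\varepsilon)$ | $\theta\kappa K/(p^2c^{2p})$ |
| T4 | $\kappa>2p+2$ | $\varepsilon^{4\gamma+2}$ | $\mathbb E\beta^2$ |

Among the rows that apply, call those with the largest rate as $\varepsilon\to0$ *dominant*, and let $\omega(\varepsilon)$ be that rate. Comparing exponents shows that $\omega(\varepsilon)$ is $\varepsilon^{2\nu}$ or $\varepsilon^{2\nu}\log(1/\varepsilon)$, with $\nu$ as in (2).

Let $\Sigma$ be the sum of the dominant constants, with two exceptions at $\gamma=1$:

- If E2 and T4 are both dominant, then $\Sigma=\mathbb E(\alpha_0+\beta)^2$.
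- If E1 and T3 are both dominant, then $\Sigma=\langle(\alpha_0+\beta)^2\rangle$.

If B is dominant, let $\Lambda$ be the image of $\mu\otimes N(0,I_m)$ under $\Delta_*$, restricted to $(-\infty,\infty]\setminus\{0\}$. Otherwise let $\Lambda=0$. Finally, set

$$\Psi(s)=\frac{s(1-s)}2\Sigma+\int F_s\,d\Lambda,\qquad F_s(t)=1-\frac{\cosh((s-\frac12)t)}{\cosh(t/2)},\qquad F_s(\infty)=1 .$$

**Theorem 4.2 (Full phase diagram).** *Under Assumption 4.1, fix $\gamma\in(0,\infty]$, $p\in[1,\infty)$ and $c,\ell>0$. Let*

$$\delta_d=\begin{cases}\ell^2d^{-1/\nu},&\omega(\varepsilon)=\varepsilon^{2\nu},\\[2pt] \ell^2\big(2\nu/(d\log d)\big)^{1/\nu},&\omega(\varepsilon)=\varepsilon^{2\nu}\log(1/\varepsilon).\end{cases} \tag{4}$$

*Then $\Delta^{(d)}$ converges in law on $(-\infty,\infty]$ to an infinitely divisible variable $\Delta^{(\infty)}$ with*

$$\mathbb Ee^{-s\Delta^{(\infty)}}=\exp\big(-\ell^{2\nu}\Psi(s)\big),\qquad0<s<1 .$$

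*With $\mathsf C$ a standard Cauchy variable, the mean acceptance probability converges to*

$$A(\ell)=\mathbb E\exp\Big(-\ell^{2\nu}\,\Psi\big(\tfrac{1+i\mathsf C}2\big)\Big)\in(0,1). \tag{5}$$

*The limit is Gaussian if and only if row B is not dominant. It is then $N(\frac12\ell^{2\nu}\Sigma,\ell^{2\nu}\Sigma)$, and $A(\ell)=2\Phi(-\frac12\ell^\nu\sqrt\Sigma)$.*

*For an arbitrary sequence $\delta\to0$, the mean acceptance tends to $1$ if $d\,\omega(\sqrt\delta)\to0$, and to $0$ if $d\,\omega(\sqrt\delta)\to\infty$.*

For $\kappa=\infty$ only E2 and T4 apply, and we recover Theorem 4.2 of Anonymous (2027). Its hypothesis $\Sigma>0$ turns out to be automatic (Appendix B). For finite $\kappa$, the condition $\gamma\ge1$ no longer guarantees the exponent of MALA, because $p$ enters (2).

As in the regular theory, we measure efficiency by $\mathrm{Speed}^\star=\max_\ell\ell^2A(\ell)$. When $\kappa>2$, this is the speed of a limiting process.

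**Theorem 4.3 (Diffusion limit).** *In the setting of Theorem 4.2, suppose $\kappa>2$. Let $X_j$ be the first block of the stationary chain after $j$ steps. Then $(X_{\lfloor t/\delta_d\rfloor})_{t\ge0}$ converges weakly in Skorokhod space to the solution of*

$$d\mathsf X_t=-\tfrac12A(\ell)\nabla V(\mathsf X_t)\,dt+\sqrt{A(\ell)}\,dB_t,\qquad \mathsf X_0\sim\pi,$$

*and this solution never meets $\mathcal N$.*

In the Gaussian phases, the optimal acceptance is $2\Phi(-u)$, where $2\Phi(-u)=\nu u\phi(u)$.

A form of universality also survives when B alone is dominant and $k=1$. Then $\Delta_*$ depends only on $u/\|\nabla\psi\|$ and the normal component of $z$. So $U$ and $\psi$ enter $\Lambda$ only through the factor $\int_{\mathcal N}\|\nabla\psi\|^ae^{-U}d\mathcal H^{m-1}$, which merely rescales $\ell$. The optimal acceptance therefore depends only on $w$ and $T_*$.

### 4.2 No drift removes the boundary layer, but taming can reduce its cost

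**Theorem 4.4 (A bound for all drifts).** *Let Assumption 4.1 hold with $\kappa<\infty$. There is $c_\pi>0$ with the following property. For all $d\ge1$, all $\delta>0$ and every Borel map $b:\mathbb R^{md}\to\mathbb R^{md}$, the Metropolis–Hastings chain for $\Pi_d$ with proposal $N(b(Q),\delta I)$ has stationary mean acceptance at most*

$$\exp\big(-c_\pi\,d\,(\delta\wedge1)^{\kappa/2}\big).$$

The map $b$ may couple the blocks and depend on $\delta$ and $d$. The bound thus covers global tamers, truncated drifts and proximal drifts. For $\kappa<6$, TamedMALA attains the order $d^{-2/\kappa}$, so it is rate-optimal in this whole class.

On regular targets, critical taming lowers $\mathrm{Speed}^\star$ (Anonymous, 2027, Proposition 4.3). A singularity can reverse this.

**Proposition 4.5 (Unbounded gain).** *Let $\pi(x)\propto|x|^ae^{-x^2/2}$ on $\mathbb R$, and take $(\gamma,p,c)=(1,2,a)$. There is an absolute constant $c_0>0$ such that, for all sufficiently small $a>0$,*

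$$\mathrm{Speed}^\star_{\mathrm{tamed}}\big/\mathrm{Speed}^\star_{\mathrm{MALA}}\ \ge\ c_0\,a^{-2}.$$

Here the zero barely changes the density, and the gain comes from taming strongly enough to nearly ignore it.

### 4.3 Only $p=2\gamma$ is both fast and robust

Let $\bar A_d(x)$ be the acceptance probability when the first block is at $x$ and the other blocks are stationary.

**Proposition 4.6.**

1. *The tamer has the same rate $\omega$ as MALA on every target satisfying Assumption 4.1 if and only if $\gamma\ge1$ and $p\le2\gamma$.*
2. *Suppose $\kappa<\infty$ and $a>0$, and use the variance (4). If $p\ge2\gamma$, then $\liminf_d\inf\{\bar A_d(x):\|x\|\le R,\ \pi(x)>0\}>0$ for every $R$.*
3. *In the same setting, if $p<2\gamma$, the stationary mean holding time satisfies $\mathbb E[1/A_d(Q)]\ge\exp(d^{c_0})$ for some $c_0>0$ and all large $d$. This includes MALA.*

The two requirements are therefore met together exactly when

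$$\boxed{p=2\gamma\ge2.}$$

At $\gamma=1$, this turns the drift–noise comparison that motivated $p=2$ into a theorem about acceptance probabilities.

**Proof overview.** The proofs are in Appendix A. We first expand $\Delta$ with a remainder that is uniform down to distance $\varepsilon$ from $\mathcal N$. Outside that layer only the second moment of the leading term matters, while inside it the move converges to the tangent model. The Metropolis–Hastings symmetry expresses the Laplace transform through the bounded function $F_s$, so no moment of $\Delta$ is needed. For the diffusion limit, we show that nearly invariant functions cannot detect which blocks lie in the layer.

## 5 Examples

The following are direct evaluations of Theorem 4.2.

**Gamma blocks.** Take $\psi(x)=x$, the one-sided weight, and $U(x)=x+\text{const}$ for $x\ge0$, extended to $x<0$ so that Assumption 4.1 holds. Then $\kappa$ is the shape parameter, and both MALA and TamedMALA need

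$$\delta_d\asymp d^{-2/\kappa}\quad(\kappa<6),\qquad (d\log d)^{-1/3}\quad(\kappa=6),\qquad d^{-1/3}\quad(\kappa>6).$$

For the exponential law, $\Lambda$ is an atom at $+\infty$ of mass $\phi(0)$. Hence $A(\ell)=e^{-\phi(0)\ell}$ and the optimal acceptance is $e^{-2}$, the value found for random walks by Neal et al. (2012). For shape 7, the tamer $(\gamma,p)=(1,4)$ needs $d^{-4/9}$, although MALA keeps $d^{-1/3}$.

**Nodal blocks.** The planar node $x_1^2e^{-\|x\|^2/2}$ and the curved node $(\|x\|^2-1)^2e^{-\|x\|^2/2}$ both have $\kappa=3$. At $\gamma=1$, every $p\le2$ gives the optimal order $d^{-2/3}$ and a non-Gaussian limit. Every $p>2$ gives the smaller order $d^{-p/(p+1)}$ and a Gaussian limit.

## 6 Discussion and Limitations

Our results concern stationary chains on products of identical blocks with a single singularity exponent. Every block carries the singularity, whereas the planar experiment of Anonymous (2027) has one singular coordinate in total. We report no simulations.

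The diffusion limit is proved only for $\kappa>2$. The limiting process does not cross a separating node, so Theorem 4.3 is not a mixing-time bound. Theorem 4.4 does not cover state-dependent variances, non-Gaussian proposals or reparametrizations.

## 7 Conclusion

A power singularity adds two entries to the scaling exponent of tamed MALA. The entry $\kappa/2$ is imposed by the target, and no drift avoids it. The other is caused by premature saturation and is inactive when $p\le2\gamma$. Since avoiding sticking requires $p\ge2\gamma$, singular targets determine the shape of the tamer, which the smooth scaling theorem leaves free.

## A Proof Details

Write $r(x)=1\wedge\|\psi(x)\|$. The letters $C$ and $c_0$ denote positive constants. The letter $P$ denotes a function $C(1+\|x\|)^n\ge1$, or $C(1+\|x\|+\|z\|)^n$ when $z$ is present. These may change from line to line. They never depend on $\varepsilon$, and dependence on a cutoff $M$ is shown by a subscript. When $\kappa=\infty$ we have $r\equiv1$, and all layers below are empty.

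### A.1 Geometry of the singular set

**Lemma A.1.**

(a) *There is $\rho=r/P$ such that, whenever $\pi(x)>0$, we have $\pi>0$ and $\|\nabla^jV\|\le\rho(x)^{-j}$ on $B(x,\rho(x))$ for $1\le j\le4$.*

(b) *Let $\kappa<\infty$. Then $\mathbb E[P;\,r\le t]\le Ct^\kappa$ for $t\le1$. For $j\ge0$ and $0\le t<t'\le1$,*

$$\mathbb E[Pr^{-j};\,t<r\le t']\le C\int_t^{2t'}s^{\kappa-j-1}\,ds. \tag{6}$$

(c) *Let $\kappa<\infty$ and $|f_t|\le P\,\mathbf 1_{r\le Mt}$. Suppose that, for $\mu$-almost every $(x,u)$, we have $f_t(x_t)\to f(x,u)$ whenever $t\to0$ and $(x_t,\psi(x_t)/t)\to(x,u)$. Then $t^{-\kappa}\,\mathbb Ef_t(X)\to\int f\,d\mu$.*

*Proof.* (a) For $P$ large, $\psi$ varies by at most $r(x)/2$ on the ball. There $V=U-a\log\|\psi\|$, and the chain rule bounds $\nabla^jV$ by a polynomial times $r(x)^{-j}$. Now enlarge $P$.

(b) By assumption, $\max(\|\psi\|,\sigma_k)\ge1/P_0$ for some $P_0$. Take $B_x=B(x,1/P(x))$ so small that, on $B_x$, $U$ varies by at most $1$ and both $\psi$ and $J$ vary by at most $1/(2P_0(x))$. We claim that

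$$\int_{B_x}\|\psi\|^a\mathbf 1_{\|\psi\|\le t}\le P(x)\,t^\kappa .$$

If $\|\psi(x)\|\ge1/P_0$, this follows from $\|\psi\|^a\mathbf 1_{\|\psi\|\le t}\le t^\kappa\|\psi\|^{-k}$. Otherwise, cut $B_x$ into $k$-dimensional slices parallel to the row space of $J(x)$. On each slice $\psi$ is injective with Jacobian at least $(2P_0)^{-k}$, and a change of variables gives the claim.

For each $y$, the set $\{x:y\in B_x\}$ has volume at least $1/P(y)$. Fubini's theorem therefore gives $\mathbb E[P;\|\psi\|\le t]\le t^\kappa\int Pe^{-U}$. On $\{\|\psi\|\ge1\}$ we have $\pi\le Pe^{-U}$, which settles the case $t=1$. Summing over dyadic shells gives (6).

(c) Near each point of $\mathcal N$, the components of $\psi$ can be completed to a coordinate system. By the coarea formula and the homogeneity of $w$, the image of $t^{-\kappa}\pi$ under $x\mapsto(x,\psi(x)/t)$ converges vaguely to $\mu$. On $\{\|u\|\le M\}$, part (b) gives tightness and the uniform integrability of $P$. The extended continuous mapping theorem finishes the proof. ∎

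Suppose $(x_t,\psi(x_t)/t)\to(x,u)$ and $\xi_t\to\xi$, with $w(u)>0$ and $w(u+J\xi)>0$. Then $\psi(x_t+t\xi_t)/t\to u+J\xi$, and the chain rule gives, for $1\le j\le 3$,

$$V(x_t+t\xi_t)-V(x_t)\to W_{x,u}(\xi)-W_{x,u}(0),\qquad t^j\nabla^jV(x_t+t\xi_t)\to\nabla^jW_{x,u}(\xi). \tag{7}$$

Apply (c) to the indicator of $\{t\|v\|>1,\ r\le Mt\}$. By (a) and (6), the omitted probability is at most $\mathbb E[(t\|v\|)^{\kappa+1};r>Mt]\le Ct^\kappa/M$. Hence

$$s^\kappa\,\mathbb P(\|v\|>s)\to K<\infty\qquad(s\to\infty). \tag{8}$$

### A.2 One-block expansion

Let $D_\eta=\mathrm{id}-T_\eta$ and $\chi=1\wedge(\eta/r)^p$. Define

$$L=L^E+L^T=\varepsilon^3\alpha_0+\varepsilon\langle z,D_\eta(v)\rangle,\qquad e_\varepsilon=(\varepsilon/r)^3+(\varepsilon/r)\chi .$$

**Lemma A.2.** *On $\{r\ge\varepsilon\}$,*

$$|L|\le Pe_\varepsilon,\qquad 1\wedge|\Delta-L|\le P\,\frac\varepsilon r\,e_\varepsilon. \tag{9}$$

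*Moreover,*

$$\mathbb E[Pe_\varepsilon^2;\,r>\varepsilon]\le C\,\omega(\varepsilon). \tag{10}$$

*Proof.* With $\tau=(1+\eta^p\|v\|^p/c^p)^{-1/p}$, the Jacobian of $T_\eta$ has tangential eigenvalue $\tau$ and radial eigenvalue $\tau^{p+1}$. Thus both $\|D_\eta(v)\|/\|v\|$ and $\|\nabla D_\eta(v)\|$ are at most $C(1\wedge\eta^p\|v\|^p)$. Together with Lemma A.1(a), this gives the bound on $L$.

If $\varepsilon(1+\|z\|)>\rho$, then $P(\varepsilon/r)^4\ge1$ and the second bound is trivial. Otherwise, $h=y-x$ satisfies $\|h-\varepsilon z\|\le\varepsilon^2/(2\rho)$ and $\|h\|<\varepsilon(1+\|z\|)\le\rho$. Substituting $T=v-D$ splits (3) into four terms, and Taylor's theorem gives

$$\begin{aligned}
V(y)-V(x)-\tfrac12\langle h,v_x+v_y\rangle&=-\tfrac{\varepsilon^3}{12}\nabla^3V[z,z,z]+O(P\varepsilon^4r^{-4}),\\
\tfrac{\varepsilon^2}8(\|v_y\|^2-\|v_x\|^2)&=\tfrac{\varepsilon^3}4\langle z,Hv\rangle+O(P\varepsilon^4r^{-4}),\\
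\tfrac12\langle h,D_x+D_y\rangle&=\varepsilon\langle z,D_x\rangle+O(P\varepsilon^2r^{-2}\chi),\\
\tfrac{\varepsilon^2}8\big(\|T_y\|^2-\|v_y\|^2-\|T_x\|^2+\|v_x\|^2\big)&=O(P\varepsilon^2r^{-2}\chi).
\end{aligned}$$

Adding these proves (9).

For (10), apply (6) with $j=6$ to $\varepsilon^6r^{-6}$. Apply it with $j=2p+2$ to $\varepsilon^2\eta^{2p}r^{-2p-2}$ on $\{r>\varepsilon\vee\eta\}$, and with $j=2$ to $\varepsilon^2r^{-2}$ on $\{\varepsilon<r\le\eta\}$. Each integral is at most a constant times the rate of an applicable row of Table 1. ∎

### A.3 Second moment of the leading term

For $M\ge1$, write $\|f\|_M^2=\mathbb E[f^2;\,r>M\varepsilon]$.

**Lemma A.3.** $\displaystyle\lim_{M\to\infty}\limsup_{\varepsilon\to0}\Big|\,\|L\|_M^2/\omega(\varepsilon)-\Sigma\,\Big|=0$.

*Proof.* We show that each of $\|L^E\|_M^2$ and $\|L^T\|_M^2$ is asymptotic to the rate times the constant of its applicable row, and is negligible if no such row applies. We then treat the cross term.

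*Euler term.* If $\kappa<6$, then (6) gives $\|L^E\|_M^2\le CM^{\kappa-6}\varepsilon^\kappa$. If $\kappa>6$, then $\alpha_0\in L^2$, which gives E2.

If $\kappa=6$, then Lemma A.1(c) and (7) give $\mathbb E[\alpha_0^2;\,t<r\le et]\to\langle\alpha_0^2\rangle$ as $t\to0$. Summing over $t=e^{-n}$ yields

$$\|\alpha_0\|_M^2\sim\langle\alpha_0^2\rangle\log(1/\varepsilon), \tag{11}$$

which is E1. When $p=2$, the same argument applies to $\alpha_0+\beta$.

*Taming term when no T row applies.* There are three cases, and (6) bounds $\|L^T\|_M^2$ in each.

- If $\kappa<2$, the bound is $CM^{\kappa-2}\varepsilon^\kappa$.
- If $\kappa<2p+2$ and $\theta\ge1$, it is $CM^{\kappa-2p-2}\varepsilon^\kappa$.
- If $\kappa=2p+2$ and $\theta>1$, it is $C\varepsilon^{2+2p\theta}\log(1/\varepsilon)=o(\varepsilon^\kappa)$.

*Row T4.* Here $\varepsilon^{-2\gamma-1}L^T\to\beta$ pointwise. The sequence is dominated by $C\|z\|\|v\|^{p+1}$, which lies in $L^2$ by (6).

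*Rows T1–T3.* Each of these rates is of strictly larger order than $\varepsilon^\kappa+\varepsilon^2\eta^{2p}$. Let $G(s)=s^2\varphi(\eta s/c)^2$, an increasing function. Then

$$\|L^T\|_M^2=\varepsilon^2\,\mathbb E[G(\|v\|);\,r>M\varepsilon]=\varepsilon^2\,\mathbb E\,G(\|v\|\wedge\varepsilon^{-1})+O_M(\varepsilon^\kappa),$$

because the two integrands, including the factor $\varepsilon^2$, differ by at most $\mathbf 1_{r\le M\varepsilon}+(\varepsilon\|v\|)^{\kappa+2}\mathbf 1_{r>M\varepsilon}$.

The last expectation equals $\int_0^{1/\varepsilon}G'(s)\,\mathbb P(\|v\|>s)\,ds$. Any bounded range of $s$ contributes $O(\eta^{2p})$, so by (8) we may replace the tail by $Ks^{-\kappa}$ on $[1,1/\varepsilon]$. Integrating by parts, with boundary terms $O(\varepsilon^{\kappa-2}+\eta^{2p})$, we get

$$\|L^T\|_M^2\sim\kappa K\varepsilon^2(\eta/c)^{\kappa-2}\int_{\eta/c}^{\eta/(c\varepsilon)}\varphi(t)^2\,t^{1-\kappa}\,dt .$$

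Now $\varphi(t)\sim t^p/p$ at $0$, and $\varphi\to1$ at infinity. So the integral is asymptotic to $(1-\theta)\log(1/\varepsilon)$ in T1, to the full integral in T2, and to $\theta p^{-2}\log(1/\varepsilon)$ in T3.

*Cross term.* By Cauchy–Schwarz, it is negligible unless an E row and a T row are both dominant. This happens in three ways.

- *E2 and T4.* Then $\gamma=1$, and $\varepsilon^{-3}L\to\alpha_0+\beta$ in $L^2$.
- *E2 and T2.* Then $4\gamma+2>2+\theta(\kappa-2)=6$. So $\varepsilon^{-3}L^T\mathbf 1_{r>M\varepsilon}$ tends to $0$ pointwise and is bounded in $L^2$. It therefore tends weakly to $0$, and its inner product with $\alpha_0$ vanishes in the limit.
- *E1 and T3.* Then $(\gamma,p,\kappa)=(1,2,6)$ and $|L-\varepsilon^3(\alpha_0+\beta)|\le P(\varepsilon/r)^5$. By (6), this difference has squared norm $O(\varepsilon^6)$. Now use (11) for $\alpha_0+\beta$. ∎

### A.4 Metropolis–Hastings symmetry and proof of Theorem 4.2

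Swapping $x$ and $y$ shows that $e^{-t/2}\,\mathbb P(\Delta\in dt)$ is a symmetric measure on $\mathbb R$. Integrating $\cosh((s-\frac12)t)$ against it in two ways gives

$$\mathbb E[e^{-s\Delta};\,\Delta<\infty]=1-\mathbb EF_s(\Delta),\qquad0\le s<1. \tag{12}$$

Here $0\le F_s\le F_{1/2}\le1$, $F_0=\mathbf 1_{\{\infty\}}$, and $F_{1/2}(t)\asymp1\wedge t^2$.

*Outside the layer.* On $\mathbb R$ we have $|F_s'(t)|\le C|t|$ and $|F_s(t)-\frac{s(1-s)}2t^2|\le C|t|^3$. With $R=1\wedge|\Delta-L|$, it follows that

$$\big|F_s(\Delta)-\tfrac{s(1-s)}2L^2\big|\le C\big(R|L|+R^2+|L|^3\big).$$

On $\{r>M\varepsilon\}$, (9) and $e_\varepsilon\le2\varepsilon/r$ bound the right side by $Pe_\varepsilon^2/M$. By (10) and Lemma A.3, $\mathbb E[F_s(\Delta);r>M\varepsilon]/\omega$ tends to $\frac{s(1-s)}2\Sigma$ as $\varepsilon\to0$ and then $M\to\infty$. Taking $M=1$ and using Lemma A.1(b) also gives

$$\mathbb E[1\wedge\Delta^2]\le C\omega(\varepsilon). \tag{13}$$

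*Inside the layer.* We have $\varepsilon T_\eta(v)=T_{\eta/\varepsilon}(\varepsilon v)$, and $T_{\eta/\varepsilon}\to T_*$ locally uniformly. Take $t=\varepsilon$ in (7). The rescaled increment $(y-x)/\varepsilon$ tends to $\xi=z-\frac12T_*(\nabla W_{x,u}(0))$, and $u+J\xi\ne0$ for almost every $z$.

If $w(u+J\xi)>0$, then $\Delta\to\Delta_*<\infty$. Otherwise $\Delta=\Delta_*=\infty$ eventually. Lemma A.1(c) now gives

$$\varepsilon^{-\kappa}\,\mathbb E[F_s(\Delta);\,r\le M\varepsilon]\to\int_{\|u\|\le M}\mathbb E_zF_s(\Delta_*)\,d\mu .$$

If B is not dominant, the layer contributes $o(\omega)$. If B is dominant, the right side increases with $M$ to $\int F_s\,d\Lambda$, which is finite by (13). Altogether,

$$\mathbb EF_s(\Delta)/\omega(\varepsilon)\to\Psi(s),\qquad0\le s<1. \tag{14}$$

*The product.* The choice (4) gives $d\,\omega\to\lambda:=\ell^{2\nu}$. By (12) and (14),

$$\mathbb E[e^{-s\Delta^{(d)}};\,\Delta^{(d)}<\infty]\to e^{-\lambda\Psi(s)},\qquad 0\le s<1 .$$

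The variables $e^{-\Delta^{(d)}}$ have mean at most $1$. So they are tight, and their $s$-th powers are uniformly integrable. A law on $[0,\infty)$ is determined by its Mellin transform on $(0,1)$, which proves convergence in law. Since $\lambda$ is arbitrary, the limit is infinitely divisible.

By dominated convergence, $\Psi$ is continuous at $0$. Hence $\mathbb P(\Delta^{(d)}<\infty)\to\mathbb P(\Delta^{(\infty)}<\infty)$, and

$$\Delta^{(d)}\mathbf 1_{\Delta^{(d)}<\infty}\ \text{ is tight}. \tag{15}$$

The transform identity extends analytically to $0<\operatorname{Re}s<1$. Formula (5) then follows from $1\wedge e^{-t}=\mathbb E\,e^{-t(1+i\mathsf C)/2}$. Appendix B shows that $0<A(\ell)<1$ and settles when the limit is Gaussian.

Finally, put $\mathsf h_d=\mathbb Ee^{-\Delta^{(d)}/2}=(1-\mathbb EF_{1/2}(\Delta))^d$. The standard comparison of total variation with Hellinger affinity places the mean acceptance between $1-\sqrt{1-\mathsf h_d^2}$ and $\mathsf h_d$. Together with (14) and $\Psi(1/2)>0$, this proves the last assertion. ∎

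### A.5 Averaging the acceptance probability

**Lemma A.4.** *Let $(Q_j)$ be the stationary chain with variance (4). If $n=n_d\to\infty$, then $n^{-1}\sum_{j<n}A_d(Q_j)\to A(\ell)$ in $L^2$.*

*Proof.* All estimates are for fixed cutoffs and sufficiently large $d$.

*Step 1: only the layer fluctuates.* For real $t$, put

$$\zeta_t(x)=\mathbb E[e^{it\Delta}\mathbf 1_{\Delta<\infty}\mid X=x]-1,\qquad S=\{r\le M\varepsilon,\ \|x\|\le M\}.$$

Since $L$ is odd in $z$, (9) gives $|\zeta_t|\le C_tP(\varepsilon/r)e_\varepsilon$ on $\{r\ge\varepsilon\}$. Use (10) on $\{r>M\varepsilon\}$, and Lemma A.1(b) with weight $\|x\|^{\kappa+2}$ on the rest of $S^c$. This gives

$$d\,\mathbb E[|\zeta_t|^2;\,S^c]\le C_tM^{-2},\qquad d\,\pi(S)\le C_M. \tag{16}$$

*Step 2: blurring the layer.* On $S$, the singular values of $J$ are bounded above and below in terms of $M$. Let $x\in S$ and let $R\ge R_M$ be fixed. On a fixed fraction of $B(x,R\varepsilon)$ we have $\pi>0$ and $\|\psi\|\asymp R\varepsilon$. This, and the slicing argument of Lemma A.1(b), give

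$$\pi(B(x,R\varepsilon))\ge c_M(R\varepsilon)^{m+a},\qquad \pi(S\cap B(x,R\varepsilon))\le C_MR^{m-k}\varepsilon^{m+a}.$$

Tile $\mathbb R^m$ by cubes of side $N\varepsilon$, and call a cube *active* if it meets $S$. Fix $\sigma>0$. By averaging over translates, we can place the grid so that points within $\sigma N\varepsilon$ of a face carry at most a fraction $2m\sigma$ of $\pi(S)$.

Let $\mathcal G$ be the σ-field that has the active cubes as atoms and contains all Borel sets outside them. If $\sigma N\ge R_M$, then

$$\mathbb E[\mathbb P(S\mid\mathcal G)^2]=\mathbb E[\mathbf 1_S\,\mathbb P(S\mid\mathcal G)]\le\pi(S)\big(2m\sigma+C_M\sigma^{-m-a}N^{-\kappa}\big).$$

Choose $\sigma$ and then $N$, depending only on $M$, to make this at most $1/(dM^2)$. By (16), $d\,\mathbb E|\mathbb E[\zeta_t\mid\mathcal G]|^2\le C_tM^{-2}$.

Let $\mathsf E$ denote conditional expectation given $\mathcal G^{\otimes d}$. Then $\mathsf E[e^{it\Delta^{(d)}}\mathbf 1_{\Delta^{(d)}<\infty}]$ is a product of $d$ independent factors of modulus at most one. Its variance is at most the sum of their variances, and hence at most $C_tM^{-2}$.

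By (15) and trigonometric approximation, finite linear combinations of the variables $e^{it\Delta^{(d)}}\mathbf 1_{\Delta^{(d)}<\infty}$ approximate $1\wedge e^{-\Delta^{(d)}}$ in $L^2$, uniformly in $d$. Therefore

$$\lim_{M\to\infty}\limsup_{d\to\infty}\operatorname{Var}(\mathsf EA_d)=0. \tag{17}$$

*Step 3: two lower bounds.* The union $S'$ of the active cubes lies in $\{r\le C_M\varepsilon,\ \|x\|\le M+1\}$, so $d\,\pi(S')\le C_M$.

Let $x,\hat x$ lie in the same active cube, both with $\pi>0$ and $r\ge b\varepsilon$. For $y\in B(x,\rho(x))$, the three points have comparable densities, scores $O(1/\varepsilon)$ and mutual distances $O(\varepsilon)$. Writing $\tilde q=q\cdot(1\wedge e^{-\Delta})$, we obtain

$$\int\tilde q(x,y)\wedge\tilde q(\hat x,y)\,dy\ge c_{M,b}>0. \tag{18}$$

Next, let $Q'=(x_2,\dots,x_d)$, and let $\Delta'$ and $A'(Q')$ be the error and acceptance probability of these blocks alone. We claim that

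$$\lim_{b\to0}\limsup_{d\to\infty}\mathbb P(A'<b)=0. \tag{19}$$

With $f=-\zeta_0=\mathbb P(\Delta=\infty\mid X)$, we have

$$A'\ge e^{-R}\Big(\prod_{i\ge2}(1-f(x_i))-\mathbb P(R<\Delta'<\infty\mid Q')\Big).$$

The sum $\sum_i f(x_i)$ has bounded mean by (13). By (16), (18) and Lemma A.1(b), every $f(x_i)$ is at most $\max(\frac12,1-c_{M,b})$, except with probability $C(M^{-2}+b^\kappa)$. As $M$ and $b$ are arbitrary, the product is bounded away from zero in probability. By (15), the subtracted term has arbitrarily small mean for large $R$. This proves (19).

*Step 4: nearly invariant functions do not see the blurring.* Let $h=h_d$ be symmetric in the blocks, with $|h|\le1$. With $Y$ the full proposal, set

$$\Gamma(Q)=\mathbb E\big[(h(Y)-h(Q))^2(1\wedge e^{-\Delta^{(d)}})\mid Q\big].$$

We show that $\mathbb E\Gamma\to0$ implies $\|h-\mathsf Eh\|_2\to0$.

Let $\hat X$ be a conditionally independent copy of $X$ given $\mathcal G$. Since $\mathsf E$ is a product of $d$ commuting orthogonal projections,

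$$\|h-\mathsf Eh\|_2^2\le\tfrac d2\,\mathbb E\big[(h(X,Q')-h(\hat X,Q'))^2;\,X\in S'\big].$$

Compare both values of $h$ with its value at a common proposal. Using $1\wedge e^{-s-t}\ge(1\wedge e^{-s})(1\wedge e^{-t})$, we find for $x,\hat x$ as in (18) that

$$c_{M,b}\,A'(Q')\,\big(h(x,Q')-h(\hat x,Q')\big)^2\le2\Gamma(x,Q')+2\Gamma(\hat x,Q').$$

Let $\mathsf n$ be the number of blocks in $S'$. By symmetry, $d\,\mathbb E[\Gamma;X\in S']=\mathbb E[\Gamma\mathsf n]$. Hence

$$\|h-\mathsf Eh\|_2^2\le\frac{2\,\mathbb E[\Gamma\mathsf n]}{b\,c_{M,b}}+Cb^\kappa+C_M\,\mathbb P(A'<b).$$

The first term tends to zero by Cauchy–Schwarz, because $\Gamma\le4$ and $\mathbb E\mathsf n^2\le C_M$. Now let $b\to0$ and use (19).

*Step 5: conclusion.* Let $\mathsf P$ be the transition kernel, $g=A_d-\mathbb EA_d$, and $h_l=l^{-1}\sum_{j<l}\mathsf P^jg$. The function $h_l$ is symmetric and bounded by $1$, and

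$$\mathbb E\Gamma=2\langle h_l,(I-\mathsf P)h_l\rangle\le4/l .$$

Also $|\langle g,h_l\rangle|\le\|\mathsf Eg\|_2+\|h_l-\mathsf Eh_l\|_2$. By (17) and Step 4, $\langle g,h_l\rangle\to0$ along every sequence $l=l_d\to\infty$. Therefore

$$\operatorname{Var}\Big(\frac1n\sum_{j<n}g(Q_j)\Big)\le\frac2{n^2}\sum_{l=1}^nl\,\langle g,h_l\rangle\to0 .\qquad∎$$

### A.6 Proof of Theorem 4.3

Write $A=A(\ell)$. Let $I_j$ be the acceptance indicator at step $j$, and let $Z_j$ be the noise of the first block. The differences $I_j-A_d(Q_j)$ are bounded martingale increments. So Lemma A.4 gives $\delta\sum_{j<t/\delta}I_j\to At$ in probability.

Let $I_j'$ be the indicator obtained from the same uniform variable when the first block's error is omitted. Since $\kappa>2$, we have $\nu>1$. The map $t\mapsto1\wedge e^{-t}$ is 1-Lipschitz, so (13) and Cauchy–Schwarz give

$$\mathbb E\big[(1+\|Z_j\|)\,|I_j-I_j'|\big]\le C\sqrt\omega=o(\varepsilon).$$

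Moreover, $\mathbb E\|v\|^2<\infty$ by (6), and $\mathbb E\|D_\eta(v)\|\to0$. Thus, uniformly for $n\le t/\delta$,

$$X_n=X_0+\varepsilon\sum_{j<n}I_j'Z_j-\frac\delta2\sum_{j<n}I_jv(X_j)+o_{\mathbb P}(1).$$

The variable $Z_j$ is independent of $I_j'$ and the past. By the martingale functional central limit theorem, the first sum converges to $\sqrt A\,B$, with $B$ a Brownian motion independent of $X_0$.

By Cauchy–Schwarz and stationarity, the linear interpolation of the second sum has tight $\frac12$-Hölder norm. So the rescaled chain is tight, with continuous limits. It follows that $\delta\sum_{j<t/\delta}(I_j-A)f(X_j)\to0$ for every bounded Lipschitz $f$. Approximating $v$ by such functions in $L^1(\pi)$ shows that every limit point satisfies

$$\mathsf X_t=\mathsf X_0+\sqrt A\,B_t-\frac A2\int_0^tv(\mathsf X_s)\,ds,\qquad\mathsf X_t\sim\pi .$$

The paths are locally Hölder of every order below $\frac12$. Fix $b\in(1/\kappa,1/2)$. If $\mathsf X$ meets $\mathcal N$ before time $t$, then for all large $n$ some $j\le nt$ has $r(\mathsf X_{j/n})\le n^{-b}$. This event has probability $O(n^{1-b\kappa})\to0$, so $\mathsf X$ avoids $\mathcal N$.

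Finally, $v$ is locally Lipschitz on $\{\pi>0\}$. The equation therefore determines $\mathsf X$ pathwise from $(\mathsf X_0,B)$, and the limit is unique. ∎

### A.7 Proof of Theorem 4.4

Call a density a *$\delta$-mixture* if it is a location mixture of Gaussians with covariance $\delta I$. The marginal density $G$ of the stationary proposal is a $\delta$-mixture. The mean acceptance equals

$$\iint\Pi_d(x)q(x,y)\wedge\Pi_d(y)q(y,x)\,dx\,dy\ \le\ \int G\wedge\Pi_d\ \le\ \int\sqrt{G\,\Pi_d}.$$

Let $\mathsf H(\delta)=\inf_g\frac12\int(\sqrt\pi-\sqrt g)^2$, over $\delta$-mixtures $g$ on $\mathbb R^m$. Under $G$, the conditional density of each block given the preceding ones is a $\delta$-mixture. Integrating the blocks out in reverse order gives $\int\sqrt{G\Pi_d}\le(1-\mathsf H(\delta))^d$.

A $\delta$-mixture is also a $\delta'$-mixture for $\delta'<\delta$, so $\mathsf H$ is nondecreasing. It therefore suffices to prove $\mathsf H(\varepsilon^2)\ge c_0\varepsilon^\kappa$ for small $\varepsilon$.

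Fix a compact piece of $\mathcal N$ with nonempty relative interior. It contains the centres of at least $c_0\varepsilon^{k-m}$ disjoint balls of radius $\varepsilon$. We claim that each such ball contributes at least $c_0\varepsilon^{m+a}$ to $\int(\sqrt\pi-\sqrt g)^2$, uniformly in $g$. This gives the required bound.

Suppose the claim fails along $\varepsilon_n\to0$, centres $x_n\to x$ and mixtures $g_n$. Along a subsequence,

$$\tilde g_n(\xi):=\varepsilon_n^{-a}e^{U(x)}g_n(x_n+\varepsilon_n\xi)\to w(J(x)\xi)\quad\text{for almost every }\|\xi\|<1 .$$

The function $f_n=\log\tilde g_n+\|\xi\|^2/2$ is the logarithm of a Laplace transform, so it is convex. Choose a simplex around $0$ whose vertices are points of convergence. Convexity gives $f_n\le C$ on some ball $B(0,3b)$.

Next choose a point of convergence $\xi_0\in B(0,b)$ with $w(J\xi_0)>0$. For $\xi\in B(0,b)$,

$$f_n(\xi)\ge2f_n(\xi_0)-f_n(2\xi_0-\xi)\ge-C .$$

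Thus $\log w(J\xi)$ is essentially bounded near $0$. This is false for both forms of $w$, because $J$ is surjective. ∎

### A.8 Proof of Proposition 4.5

Here $\kappa=1+a<2$, so only row B applies, for both samplers. The affinity bounds of Section A.4 give

$$\tfrac12e^{-2\lambda\Psi(1/2)}\le A(\ell)\le e^{-\lambda\Psi(1/2)} .$$

Hence $\mathrm{Speed}^\star\asymp\Psi(1/2)^{-2/(1+a)}$, with absolute constants for $a\le\frac12$.

Up to a common factor, $\Psi(1/2)=\int|u|^a\,\mathbb EF_{1/2}(\Delta_*)\,du$. With $y=u+\frac12b(u)+z$,

$$\Delta_*=a\log|u/y|+\tfrac12(y-u)\big(b(u)+b(y)\big)+\tfrac18\big(b(y)^2-b(u)^2\big).$$

For MALA, $b(u)=a/u$. If $u\in[a,2a]$ and $z\in[2,3]$, then $\Delta_*\ge a\log(a/5)+\frac12-\frac18\ge\frac14$ for small $a$. So the integral is at least $c_0a$.

For the tamer, $b(u)=a\operatorname{sgn}(u)/\sqrt{1+u^2}$. If $|u|\le1$, then $\mathbb E\Delta_*^2\le Ca^2(1+\log^2|u|)$. If $|u|>1$, then $|\Delta_*|\le Ca(1+|z|)/|u|$ on $\{|y-u|\le|u|/2\}$. The complementary event has probability at most $Ce^{-c_0u^2}$, and $\mathbb E\Delta_*^4\le Ca^4(1+\log^4|u|)$. Thus $\mathbb E\Delta_*^2\le Ca^2u^{-2}$ for $|u|>1$, and the integral is at most $Ca^2$.

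The ratio of the speeds is therefore at least $c_0a^{-2/(1+a)}$, which is comparable to $a^{-2}$. ∎

### A.9 Proof of Proposition 4.6

*Part 1.* Let $\gamma\ge1$ and $\theta\ge1$. The only T rows that can apply are T3 and T4. Their rates are $O(\varepsilon^6)$, except for T3 at $(\gamma,p,\kappa)=(1,2,6)$, where the rate equals that of E1. So $\omega$ is the same as for MALA. Conversely, $\gamma<1$ lowers $\nu$ at $\kappa=\infty$, and $\theta<1$ lowers it at $\kappa=3$.

For the remaining parts, let $A_1(x)$ be the acceptance probability of a single block at variance $\delta_d$. Then

$$A_1(x)\,\mathbb EA'\le\bar A_d(x)\le A_1(x).$$

The lower bound uses $1\wedge e^{-s-t}\ge(1\wedge e^{-s})(1\wedge e^{-t})$. The upper bound uses Jensen's inequality and $\mathbb Ee^{-\Delta'}\le1$. Also $\mathbb EA'\to A(\ell)>0$.

*Part 2.* Since $\theta\le1$, we have $\varepsilon\|T_\eta\|\le c$. So for $y=x+\varepsilon\xi$ with $\|\xi\|\le1$, both $q(x,y)$ and $q(y,x)$ exceed $c_0\varepsilon^{-m}$.

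Let $n=\psi(x)/\|\psi(x)\|$, and restrict $\xi$ to the cap $\langle J^\top n,\xi\rangle\ge\frac12\|J^\top n\|$, whose volume is bounded below. By item 3 of Assumption 4.1, uniformly in $\|x\|\le R$ and for small $\varepsilon$,

$$\langle n,\psi(y)\rangle\ge\|\psi(x)\|+\tfrac\varepsilon2\sigma_k(x)-C_R\varepsilon^2\ge\tfrac12\|\psi(x)\| .$$

Since $a>0$, the ratio $\pi(y)/\pi(x)$ is bounded below on the cap. Hence $A_1(x)$ is bounded below.

*Part 3.* Fix $1<\tau<\theta\wedge2$. Consider the points $x$ with $\varepsilon^\tau\le r(x)\le2\varepsilon^\tau$ in a fixed ball centred on $\mathcal N$. By Lemma A.1(c), they have mass at least $c_0\varepsilon^{\tau\kappa}$.

At such points, $v=-aJ^\top\psi/\|\psi\|^2+O(1)$ and $\eta\|v\|\to0$. So the mean displacement $\bar h=-\frac{\varepsilon^2}2T_x$ satisfies

$$\|\bar h\|\asymp\|J\bar h\|\asymp\varrho:=\varepsilon^{2-\tau},\qquad \varepsilon\ll\varrho\ll1 .$$

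On $O=B(x+\bar h,c_0\varrho)$, with $c_0$ small, we have $\|y-x\|\asymp\|\psi(y)\|\asymp\varrho$. The reverse mean displacement from $y\in O$ is thus of order at most $\varepsilon^2/\varrho=o(\varrho)$. Since $\pi(x)\asymp\varepsilon^{\tau a}$,

$$A_1(x)\le\int_{O^c}q(x,y)\,dy+\frac{\sup_{y\in O}q(y,x)}{\pi(x)}\le\exp(-c_0\varepsilon^{2-2\tau}).$$

Jensen's inequality gives

$$\mathbb E[1/A_d]\ge\mathbb E[1/\bar A_d]\ge c_0\varepsilon^{\tau\kappa}\exp(c_0\varepsilon^{2-2\tau}),$$

and (4) completes the proof. ∎

## B Nondegeneracy of the Limit

**The Gaussian constants are positive.** If $2\le\kappa<\infty$, then $a\ne0$. Hence $\nabla W_{x,u}(0)=-aJ^\top u/\|u\|^2$ is nonzero and unbounded as $u\to0$, so $K>0$.

If $Jz=u$, then $W_{x,u}(tz)=-a\log(1+t)+\text{const}$, so $\nabla^3W_{x,u}(0)\neq0$. By (7), neither $v$ nor $\nabla^3V$ vanishes identically. Since $\beta$ is linear in $z$, it cannot cancel the cubic part of $\alpha_0$. So all E and T constants, and both exceptional values of $\Sigma$, are positive.

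For $\kappa=\infty$, integrability of $\pi$ gives $v\not\equiv0$, and the same argument applies unless $\nabla^3V\equiv0$. In that case $H$ is constant and positive definite. Both $\alpha_0$ and $\beta$ are then positive at $z=v\neq0$.

**The jump measure is nonzero when B is dominant.** Suppose first that $\Sigma=0$. Then $\Lambda=0$ would give $A(\ell)=1$, contradicting Theorem 4.4, whose proof does not use Theorem 4.2.

The only row that can tie with B is T4, when $2p+2<\kappa=4\gamma+2<6$. Then $\theta>1$, so $\Lambda$ is the same as for MALA, for which $\Sigma=0$. Thus $\Lambda\neq0$ in this case too.

It follows that $0<\Psi(1/2)<\infty$ in all cases. The affinity bounds of Section A.4 then give $0<A(\ell)<1$.

**The limit is not Gaussian when $\Lambda\ne0$.** Since $\Psi(s)=\Psi(1-s)$, a Gaussian limit would force $\Psi(s)=4s(1-s)\Psi(1/2)$. For $0<|b|<1$ and $t\neq0$, we have $\cosh(bt)-1<b^2(\cosh t-1)$. Taking $b=2s-1$ gives $F_s>4s(1-s)F_{1/2}$ on $(-\infty,\infty]\setminus\{0\}$ for every $s\in(0,1)\setminus\{\frac12\}$. So the identity fails whenever $\Lambda\neq0$. ∎
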